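# A FARKAS THEOREM FOR INCLUSIONS BETWEEN NON-CLOSED RANGE CONES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $F,T$ be closed convex processes between reflexive Banach spaces and let $K,S$ be closed convex cones. We characterize the inclusion $F(K)\subseteq T(S)$ without assuming that either side is closed: every sequence of approximate multipliers of $(T,S)$ must have convex combinations that are approximate multipliers of $(F,K)$. Reflexivity of the spaces can be replaced by weaker conditions on the two pairs. When $F(K)$ has finite dimension $d$ modulo its lineality space, we determine from its faces exactly how many terms these combinations need, in the worst case over $(T,S)$. This number is at most $\lfloor d/2\rfloor+1$. Applications are given to semialgebraic systems and to constrained controllability.

## 1. INTRODUCTION

Farkas' theorem decides whether the system
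$$Az=b,\qquad z\in S,$$
has a solution by testing $b$ against the multipliers $y^*$ with $A^*y^*\in S^*$. For a convex cone $S$, the test is exact for all $b$ precisely when $A(S)$ is closed [3]. Phat [12, Theorems 3.1, 3.2] extended it to the inclusion
$$F(K)\subseteq T(S),\tag{1}$$
where $F,T$ are convex processes and $T(S)$ is closed. For a single vector $b$ in place of $F(K)$, he removed the closedness of $T(S)$ [12, Theorem 3.3], provided that for some $f^*\in S^*$
$$\{z\in S:\langle f^*,z\rangle\le r\}\ \text{ is compact for every } r>0.\tag{2}$$

The case of a single vector is now well understood. Lasserre [9] and Hernández-Lerma and Lasserre [8] gave criteria without closedness which cover operators on closed cones in reflexive spaces. Pouchol, Trélat and Zhang [13] treated cones generated by bounded closed convex sets in Hilbert spaces. In finite dimension, facial reduction gives exact finite certificates [10, 11]. For inclusions between non-closed ranges, the classical result is Douglas' lemma [5], extended to Banach spaces in [4]. It concerns linear subspaces, and it says that one constant serves for all right-hand sides. For cones this fails already in $\mathbb R^3$ (Example 3.1). We know of no earlier criterion for (1) in terms of the two adjoints that covers general cones with non-closed images.

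Theorem 3.1 gives such a criterion. Its two assumptions hold automatically in reflexive spaces, and no constraint qualification is needed. The multiplier in Phat's condition is replaced by a sequence of approximate multipliers, of which one may take convex combinations. Theorem 3.2 finds the exact number of terms required, for each $F(K)$ of finite dimension modulo its lineality space. One term suffices for rays and subspaces, which recovers Phat's modified theorem and the majorization part of Douglas' lemma. A Lorentz cone of finite dimension at least three requires two terms, and the cone of positive semidefinite $n\times n$ matrices requires $n$. Theorem 3.3 shows that the assumptions cannot be omitted.

## 2. NOTATIONS AND PRELIMINARIES

The spaces $X,Y,Z$ are real Banach spaces. All cones are convex and contain $0$. For a cone $K$, put $K_r=\{x\in K:\|x\|\le r\}$ and let $K^*$ be the cone of continuous linear functionals nonnegative on $K$. By the Hahn–Banach theorem,
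$$\operatorname{dist}(x^*,K^*)=\sup_{x\in K_1}\langle -x^*,x\rangle.\tag{3}$$
Following [2], $K$ is *reflexive* if $K_1$ is weakly compact. It is *pointed* if $K\cap -K=\{0\}$, and *polyhedral* if it is finitely generated. We write sp and co for linear and convex hulls.

Throughout, $K\subseteq X$ and $S\subseteq Z$ are closed cones. The maps $F:X\rightrightarrows Y$ and $T:Z\rightrightarrows Y$ are closed convex processes, that is, their graphs are closed cones. The adjoint is defined by
$$z^*\in T^*(y^*)\iff \langle y^*,y\rangle\ge\langle z^*,z\rangle\quad\text{for all }(z,y)\in\operatorname{gr}T.$$
The following finite sublinear functions measure how far $y^*$ is from being a multiplier:
$$p(y^*)=\inf\{\|y^*-v^*\|+\operatorname{dist}(z^*,S^*):v^*\in Y^*,\ z^*\in T^*(v^*)\},$$
$$q(y^*)=\inf\{\|y^*-v^*\|+\operatorname{dist}(x^*,K^*):v^*\in Y^*,\ x^*\in F^*(v^*)\}.$$
The definitions give
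$$\langle y^*,y\rangle\ge-\max(\|z\|,\|y\|)\,p(y^*)\qquad(z\in S,\ y\in T(z)).\tag{4}$$
If $T$ is a bounded linear operator, then
$$p(y^*)\le\operatorname{dist}(T^*y^*,S^*)\le\max(1,\|T\|)\,p(y^*).\tag{5}$$
The same statements hold for $q$, $F$ and $K$.

We use two assumptions.

**(B)** If $y_n\in T(z_n)$, $(z_n)$ is bounded, $\operatorname{dist}(z_n,S)\to0$ and $y_n\to b$, then $b\in T(S)$.

**(W)** Every bounded sequence $(x_n,y_n)$ in $\operatorname{gr}F$ with $\operatorname{dist}(x_n,K)\to0$ has a weakly convergent subsequence.

Closed convex sets are weakly closed. Hence (B) holds whenever $S$ is reflexive, and in particular under (2). Condition (W) holds if $K$ is reflexive and either $F$ is a bounded operator or $Y$ is reflexive.

The first proposition is the criterion of [8, 13], adapted to processes.

**Proposition 2.1.** *Assume (B). Then $b\in T(S)$ if and only if there is $\delta>0$ such that*
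$$\langle y^*,b\rangle+\delta\operatorname{dist}(z^*,S^*)\ge0\quad\text{whenever }z^*\in T^*(y^*).$$

**Proof.** If $b\in T(z)$ with $z\in S$, any $\delta\ge\|z\|$ works. Suppose that $b\notin T(S)$ and let $\delta>0$. By (B), the sets $\operatorname{gr}T$ and $S_\delta\times\{b\}$ are at positive distance. So there are $z^*,y^*$ and $\varepsilon>0$ with
$$\langle y^*,y\rangle-\langle z^*,z\rangle\ge\langle y^*,b\rangle-\langle z^*,s\rangle+\varepsilon\qquad((z,y)\in\operatorname{gr}T,\ s\in S_\delta).$$
Since the graph is a cone, $z^*\in T^*(y^*)$. Taking $(z,y)=0$ and using (3), we get $\langle y^*,b\rangle+\delta\operatorname{dist}(z^*,S^*)\le-\varepsilon$. ∎

**Proposition 2.2.** *Assume (W). The set*
$$M=\{y\in F(K_1):\|y\|\le1\}$$
*is convex and weakly compact, contains $0$, and satisfies $\mathbb R_+M=F(K)$. Moreover,*
$$q(y^*)=\max_{y\in M}\langle-y^*,y\rangle.\tag{6}$$

**Proof.** Weak compactness follows from (W) and the Eberlein–Šmulian theorem. The other properties of $M$ are clear. Let $\mu$ be the maximum in (6). By (4), $q(y^*)\ge\mu$.

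Give $X\times Y$ the maximum norm, and for $w=(x,y)$ put $h(w)=\operatorname{dist}(w,\operatorname{gr}F)+\operatorname{dist}(x,K)$. For each $\varepsilon>0$ there is $r>0$ such that
$$\langle y^*,y\rangle+(\mu+\varepsilon)\|w\|+rh(w)\ge0\quad\text{for all }w.$$
Otherwise there would be unit vectors $w_n=(x_n,y_n)$ with $h(w_n)\to0$ and $\langle y^*,y_n\rangle<-\mu-\varepsilon$. By (W) they would have a weak cluster point $(x,y)$ with $y\in M$, contrary to the definition of $\mu$.

The subdifferential sum rule at $0$ now gives
$$(0,y^*)=e^*+(-x^*,v^*)+(k^*,0),$$
where $\|e^*\|\le\mu+\varepsilon$, $x^*\in F^*(v^*)$ and $k^*\in K^*$. Thus $q(y^*)\le\|x^*-k^*\|+\|y^*-v^*\|\le\mu+\varepsilon$. ∎

We will combine (6) with the following form of the minimax theorem, obtained by separation from a translated orthant in $\mathbb R^k$.

**(M)** If no point $y$ of a nonempty convex set $C$ satisfies $\langle y_i^*,y\rangle\le-\varepsilon$ for all $i=1,\dots,k$, then some convex combination of the $y_i^*$ is at least $-\varepsilon$ on $C$.

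The next construction is used for the lower bounds.

**Proposition 2.3.** *Let $G\subseteq Y$, and let $c_n\in Y^*$ satisfy $\inf_n\langle c_n,y\rangle>-\infty$ for every $y\in G$. Then there is a pair $(T,S)$ satisfying (B), with $T$ a bounded operator on $Y\times\mathbb R$, such that $G\subseteq T(S)$ and $p(c_n)\le1$ for all $n$.*

**Proof.** Take $T(y,t)=y$ and $S=\{(y,t):\langle c_n,y\rangle+t\ge0\text{ for all }n\}$. Then $G\subseteq T(S)$. Condition (B) follows by passing to a convergent subsequence in the variable $t$. Finally, $T^*c_n=(c_n,0)$ and $(c_n,1)\in S^*$. ∎

A *face* of a cone $G$, closed or not, is a subcone $\Phi$ such that $x,y\in G$ and $x+y\in\Phi$ imply $x,y\in\Phi$. It follows that $G\cap\operatorname{sp}\Phi=\Phi$ and that the image of $G$ modulo $\operatorname{sp}\Phi$ is pointed.

The *facial index* $\nu(G)$ of a finite-dimensional cone $G$ is the largest $l\ge0$ for which there are faces
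$$G=\Phi_0\supseteq\Phi_1\supseteq\dots\supseteq\Phi_l\quad\text{such that no }\Phi_{i-1}-\Phi_i\text{ is polyhedral}.\tag{7}$$
Cones of dimension at most one are polyhedral, so each step in (7) lowers the dimension by at least two. Hence
$$\nu(G)\le\lfloor\dim G/2\rfloor.\tag{8}$$
The index resembles the distance to polyhedrality of [11], which counts non-polyhedral faces rather than differences. If $\Lambda=G\cap-G$ has finite codimension in $\operatorname{sp}G$, we put $\nu(G)=\nu(G/\Lambda)$. Here $\Lambda$ may be infinite-dimensional and need not be closed.

We recall a consequence of Baire's theorem. If a closed symmetric convex set absorbs each point of a bounded closed symmetric convex set, then it absorbs that whole set.

**Proposition 2.4.** *Assume (W). Put $G=F(K)$, $\Lambda=G\cap-G$ and $M_0=M\cap-M$. Suppose that $\operatorname{sp}G=\Lambda\oplus V$ with $\dim V<\infty$. Then:*

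*(i) $M\subseteq cM_0+(1+c)(M\cap V)$ for some $c>0$;*

*(ii) every linear functional on $V$ extends to some $y^*\in Y^*$ with $|y^*|\le1$ on $M_0$.*

**Proof.** Note that $\Lambda=\mathbb R_+M_0$.

(i) The closed symmetric convex set $M_0+V_1$ absorbs each point of the weakly compact set $M-M$. Hence, for some $c$, each $y\in M$ can be written as $w+v$ with $w\in cM_0$ and $v\in V$. Then $v=y-w\in(1+c)M$.

(ii) The restrictions to $V$ of such functionals $y^*$ form a symmetric convex subset of $V^*$. If this subset were proper, the functionals would be uniformly bounded at some $v\in V\setminus\{0\}$. The bipolar theorem would then give $v\in\mathbb R_+M_0=\Lambda$, which is impossible. ∎

## 3. RANGE INCLUSION THEOREMS WITHOUT CLOSEDNESS

For $k=1,2,\dots,\infty$ consider the following dual condition.

**$(D_k)$** Whenever $p(y_n^*)\to0$ and $\varepsilon>0$, some convex combination $y^*$ of at most $k$ of the $y_n^*$ satisfies $q(y^*)\le\varepsilon$.

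For $k=\infty$, any finite number of terms is allowed. The sequence $(y_n^*)$ need not be bounded.

**Theorem 3.1.** (Range cone inclusion without closedness). *Assume (B) and (W). Then $F(K)\subseteq T(S)$ if and only if $(D_\infty)$ holds.*

**Proof.** Suppose that the inclusion holds and $p(y_n^*)\to0$. By (4),
$$\liminf_n\,\langle y_n^*,y\rangle\ge0\qquad(y\in F(K)).\tag{9}$$
The weakly compact sets $\{y\in M:\langle y_n^*,y\rangle\le-\varepsilon\}$ therefore have empty intersection, and so do finitely many of them. Now (M) and (6) give a convex combination with $q(y^*)\le\varepsilon$.

Conversely, let $x\in K$ and $b\in F(x)\setminus T(S)$. Apply Proposition 2.1 with $\delta=n$ and rescale. This gives $y_n^*$ with $\langle y_n^*,b\rangle=-1$ and $p(y_n^*)<1/n$. Each convex combination $y^*$ also takes the value $-1$ at $b$, so (4) yields $q(y^*)\ge1/\max(\|x\|,\|b\|)$. Thus $(D_\infty)$ fails. ∎

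**Remark 3.1.** For bounded operators and constant sequences, $(D_k)$ reduces to Phat's implication $T^*y^*\in S^*\Rightarrow F^*y^*\in K^*$. By homogeneity, $(D_1)$ is equivalent to the Douglas-type majorization $q\le\delta p$ for some $\delta>0$.

Under (2) there is $\alpha>0$ with $\langle f^*,z\rangle\ge\alpha\|z\|$ on $S$. The least $\lambda\ge0$ with $z^*+\lambda f^*\in S^*$ then satisfies $\alpha\lambda\le\operatorname{dist}(z^*,S^*)\le\|f^*\|\lambda$. So the criterion of [12, Theorem 3.3] amounts to $(D_1)$ for $F(t)=tb$ and $K=\mathbb R_+$.

**Example 3.1.** Majorization is not necessary for (1). Let $F$ be the identity of $\mathbb R^3$, let $T(a,b,c,t)=(a,b,c)$, and put
$$K=\{(a,b,c):a,c\ge0,\ b^2\le ac\},\qquad S=\{(a,b,c,t):a,t\ge0,\ b^4\le a^3t\}.$$
Then $T(S)=\{a>0\}\cup\{a=b=0\}$ contains $K$. Let $y_n^*=(3n^2,-4n,0)$. The arithmetic–geometric mean inequality gives $(y_n^*,n^{-2})\in S^*$, so $p(y_n^*)\to0$. But $y_n^*$ takes the value $-1$ at $(n^{-2},n^{-1},1)\in K$, so $q(y_n^*)$ stays away from zero.

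To count the terms we need two geometric lemmas. The first is of Helly type. Its proof uses derived sets in the spirit of Szlenk [14].

**Lemma 3.1.** *Let $G$ be a cone in a finite-dimensional space $V$, and let $C\subseteq G$ be compact and convex. Let $H_n=\{x\in V:a_n(x)\le-\varepsilon\}$, where $a_n\in V^*$ and $\varepsilon>0$. If each point of $G$ lies in only finitely many $H_n$, then some $\nu(G)+1$ of the $H_n$ have no common point in $C$.*

**Proof.** Say that a compact convex set $E$ has property $P_r$ if
$$E\cap H_{n_1}\cap\dots\cap H_{n_r}\ne\emptyset\quad\text{for all }n_1,\dots,n_r.$$
Property $P_0$ means $E\neq\emptyset$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. If $E$ has $P_r$ with $r\ge1$, define
$$E'=\{x:\lim\nolimits_{\mathcal U}\operatorname{dist}(x,E\cap H_n)=0\}.$$
The limit is a convex $1$-Lipschitz function of $x$, so $E'$ is a compact convex subset of $E$. Moreover, $E'$ has $P_{r-1}$. Indeed, given $n_1,\dots,n_{r-1}$, choose
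$$x_n\in E\cap H_{n_1}\cap\dots\cap H_{n_{r-1}}\cap H_n.$$
Then $\lim_{\mathcal U}x_n$ belongs to $E'\cap H_{n_1}\cap\dots\cap H_{n_{r-1}}$.

Suppose that $C$ has $P_k$, where $k=\nu(G)+1$. Then the sets $C^0=C$ and $C^i=(C^{i-1})'$, $1\le i\le k$, are nonempty. Put $\Phi_0=G$. For $i\ge1$ choose a relative interior point $w_i$ of $C^i$, and let
$$\Phi_i=\{f\in G:tw_i-f\in G\text{ for some }t\ge0\}.$$
This is the smallest face of $G$ containing $w_i$, and it contains $C^i$. Since $w_i\in C^{i-1}\subseteq\Phi_{i-1}$, we have $\Phi_i\subseteq\Phi_{i-1}$ and
$$\Phi_{i-1}-\Phi_i=\Phi_{i-1}-\mathbb R_+w_i=\mathbb R_+(\Phi_{i-1}-w_i).$$

Suppose that this cone is polyhedral, with generators $f_1-w_i,\dots,f_m-w_i$, where $f_j\in\Phi_{i-1}$. By Carathéodory's theorem for cones, its elements of small norm are nonnegative combinations of the generators with small coefficients. So the polytope $P=\operatorname{co}\{w_i,f_1,\dots,f_m\}$ is a neighbourhood of $w_i$ in $\Phi_{i-1}$. For large $n$, no vertex of $P$ lies in $H_n$, and hence $P\cap H_n=\emptyset$. This contradicts $w_i\in(C^{i-1})'$.

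Thus $\Phi_0,\dots,\Phi_k$ is a chain (7) of length $\nu(G)+1$, which is impossible. ∎

The second lemma shows that this count is exact for each cone that we consider.

**Lemma 3.2.** *Let $C\ni0$ be a compact convex set in a finite-dimensional normed space $V$. Put $G=\mathbb R_+C$ and suppose that $\nu=\nu(G)\ge1$. Then there are $a_n\in V^*$ such that:*

*(i) for each $x\in G$, $a_n(x)\ge0$ for all large $n$;*

*(ii) for each set $I$ of $\nu$ indices, some $x\in C$ satisfies $a_n(x)\le-n$ for all $n\in I$.*

**Proof.** Fix a chain (7) of length $\nu$.

*Step 1: one link of the chain.* Fix $i$ and let $Q$ be the image of $\Phi_{i-1}$ in $V/\operatorname{sp}\Phi_i$. This cone is pointed and not polyhedral. It is $\sigma$-compact, because $\Phi_{i-1}=G\cap\operatorname{sp}\Phi_{i-1}$. We claim that $Q$ is an increasing union of closed cones $Q^n\ne Q$.

Any nonempty compact set $E\subseteq Q\setminus\{0\}$ generates a closed cone, since $\operatorname{co}E$ is compact and, by pointedness, misses $0$. If $Q$ is not closed, write $Q\setminus\{0\}$ as an increasing union of compact sets $E_n$ and let $Q^n$ be generated by $E_n$.

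If $Q$ is closed, it has a compact base $\Delta$ with infinitely many extreme points. Choose extreme points $e_m$ with pairwise disjoint open neighbourhoods $U_m$. Let $Q^n$ be generated by $E_n=\Delta\setminus\bigcup_{m>n}U_m$. These compact sets increase to $\Delta$, and $e_{n+1}\notin Q^n$ by extremality. The claim follows.

Choose $v_{i,n}\in\Phi_{i-1}$ whose class is outside $Q^n$, and separate that class from $Q^n$. Add a small functional that is strictly positive on $Q^n\setminus\{0\}$, and rescale. We obtain $g_{i,n}\in V^*$, vanishing on $\Phi_i$, which is negative at $v_{i,n}$ and dominates the quotient norm on $Q^n$. Consequently, for each $x\in\Phi_{i-1}$,
$$g_{i,n}(x)\ge\operatorname{dist}(x,\operatorname{sp}\Phi_i)\quad\text{for all large }n.\tag{10}$$

*Step 2: the construction.* Suppose that $a_1,\dots,a_{n-1}$ are known. Choose positive multiples $u_{i,n}$ of $v_{i,n}$ so small that
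$$\nu u_{i,n}\in C,\qquad |a_m(u_{i,n})|\le1/\nu\quad(m<n).\tag{11}$$
Then choose $t_{i,n}>0$ in the order $i=\nu,\dots,1$. With $r_{i,n}=\sum_{l>i}t_{l,n}g_{l,n}$, take $t_{i,n}$ so large that
$$t_{i,n}\ge n\|r_{i,n}\|,\qquad t_{i,n}g_{i,n}(u_{i,n})+\max_C|r_{i,n}|\le-n-1.\tag{12}$$
Put $a_n=\sum_it_{i,n}g_{i,n}$. For $l<i$ the functional $g_{l,n}$ vanishes on $\Phi_{i-1}$, so
$$a_n=t_{i,n}g_{i,n}+r_{i,n}\quad\text{on }\Phi_{i-1}.\tag{13}$$

*Step 3: verification.* All $a_n$ vanish on $\Phi_\nu$. If $x\in\Phi_{i-1}\setminus\Phi_i$, then $x\notin\operatorname{sp}\Phi_i$. By (10), (12) and (13),
$$a_n(x)\ge t_{i,n}\bigl(\operatorname{dist}(x,\operatorname{sp}\Phi_i)-\|x\|/n\bigr)>0$$
for large $n$. This proves (i).

For (ii), list $I$ in decreasing order as $n_1>\dots>n_\nu$, and put $x=\sum_lu_{l,n_l}$. Then $x\in C$ by (11). Fix $i$ and write $x=x'+x''$, where $x'$ is the sum of the terms with $l<i$. These terms have $n_l>n_i$, so $|a_{n_i}(x')|\le1$ by (11). Also $x''\in C\cap\Phi_{i-1}$ and $x''-u_{i,n_i}\in\Phi_i$. Hence (12) and (13) give $a_{n_i}(x'')\le-n_i-1$. Thus $a_{n_i}(x)\le-n_i$. ∎

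**Theorem 3.2.** (The exact number of multipliers). *Assume (W). Suppose that $G=F(K)$ has finite dimension modulo $\Lambda=G\cap-G$, and put $\nu=\nu(G)$.*

*(a) For every pair $(T,S)$ satisfying (B), the inclusion $F(K)\subseteq T(S)$ is equivalent to $(D_{\nu+1})$.*

*(b) If $\nu\ge1$, there is a pair $(T,S)$ satisfying (B), with $T$ a bounded operator, for which the inclusion holds and $(D_\nu)$ fails.*

**Proof.** We use the notation of Proposition 2.4. We have $G=\Lambda+(G\cap V)$, and $G\cap V=\mathbb R_+(M\cap V)$ is linearly isomorphic to $G/\Lambda$.

(a) Sufficiency follows from Theorem 3.1. Suppose that the inclusion holds. Then $\Lambda\subseteq T(S)$, so by (4) the closed symmetric convex set
$$\{y:|\langle y^*,y\rangle|\le p(y^*)\text{ for all }y^*\in Y^*\}$$
absorbs each point of $M_0$. It therefore absorbs $M_0$.

Let $p(y_n^*)\to0$ and $\varepsilon>0$. After discarding finitely many terms, we have $|y_n^*|\le\varepsilon$ on $cM_0$ for all $n$. By (9), Lemma 3.1 applies to the cone $G\cap V$, the set $C=(1+c)(M\cap V)$ and the restrictions of the $y_n^*$ to $V$. Together with (M), it gives a convex combination $y^*$ of at most $\nu+1$ terms with $y^*\ge-\varepsilon$ on $C$. By Proposition 2.4(i), $y^*\ge-2\varepsilon$ on $M$. Hence $q(y^*)\le2\varepsilon$ by (6).

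(b) Apply Lemma 3.2 to $C=M\cap V$. By Proposition 2.4(ii), extend each $a_n$ to $c_n\in Y^*$ with $|c_n|\le1$ on $M_0$. The sequence $(c_n)$ is bounded below at each point of $\Lambda+(G\cap V)=G$. Take $(T,S)$ from Proposition 2.3 and put $y_n^*=c_n/n$. Then $p(y_n^*)\le1/n$. Any $\nu$ of the $y_n^*$ are at most $-1$ at a common point of $M$. So $q\ge1$ on all their convex combinations. ∎

**Corollary 3.1.** *In the setting of Theorem 3.2, let $d=\dim(G/\Lambda)$. The least $k$ such that $(D_k)$ characterizes (1) for all pairs satisfying (B) is at most $\lfloor d/2\rfloor+1$, and this bound is attained for every $d$. The least $k$ equals*

- *$1$ if $G/\Lambda$ is polyhedral;*
- *$2$ if $G/\Lambda$ is a Lorentz cone and $d\ge3$;*
- *$n$ if $G/\Lambda$ is the cone of positive semidefinite $n\times n$ matrices.*

**Proof.** Combine Theorem 3.2 with (8) and the computations in the Appendix. ∎

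The polyhedral case reflects the classical behaviour of convex functions on polytopes [7]. We now examine the assumptions.

**Theorem 3.3.** (Necessity of the assumptions).

*(a) If $(T,S)$ violates (B), there is $b\notin T(S)$ such that $(D_1)$ holds for $F(t)=tb$ and $K=\mathbb R_+$. Every non-reflexive closed cone $S$ violates (B) with some $T:Z\rightrightarrows\mathbb R^2$.*

*In (b) and (c), let $X=Y$ be separable, $F=I$, and $K$ pointed.*

*(b) If $K$ is not reflexive, there is a pair satisfying (B) for which $K\subseteq T(S)$ and $(D_\infty)$ fails.*

*(c) If $K$ does not have the compactness property (2), then for each finite $k$ there is a pair satisfying (B) for which $K\subseteq T(S)$ and $(D_k)$ fails.*

**Proof.** (a) Let $(z_n,y_n)$ and $b$ violate (B). For $z^*\in T^*(v^*)$ and $s^*\in S^*$,
$$\langle v^*,y_n\rangle\ge-\|z^*-s^*\|\,\|z_n\|-\|s^*\|\operatorname{dist}(z_n,S).$$
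Passing to the limit, we obtain $\langle y^*,b\rangle\ge-\delta p(y^*)$ for all $y^*$, where $\delta=\max(\|b\|,\sup_n\|z_n\|)$. By (5), $q\le\delta p$.

If $S_1$ is not weakly compact, Šmulian's theorem gives a decreasing sequence of nonempty closed convex sets $E_n\subseteq S_1$ with empty intersection. The continuous convex function $h=\sum_n2^{-n}\operatorname{dist}(\cdot,E_n)$ is everywhere positive, and $\inf_{S_1}h=0$. Let $\operatorname{gr}T$ be the closed cone generated by $\{(z,1,r):r\ge h(z)\}$. Then $(1,r)\in T(z)$ if and only if $r\ge h(z)$. So (B) fails at $b=(1,0)$.

For (b) and (c), fix $g\in X^*$ with $\|g\|\le1$ and $g>0$ on $K\setminus\{0\}$. One may take $g=\sum_j2^{-j}g_j$, where $(g_j)$ is weak\* dense in $(K^*)_1$. If $f_n\to0$ weak\* and $\varepsilon>0$, Proposition 2.3 applies to $c_n=n(\varepsilon g-f_n)$. It gives a pair satisfying (B) such that $K\subseteq T(S)$ and
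$$p(y_n^*)\to0,\qquad\text{where } y_n^*=\varepsilon g-f_n.$$
It remains to choose $f_n$ and $\varepsilon$.

(b) Take $x^{**}\notin X$ in the weak\* closure of $K_1$ in $X^{**}$. By the Krein–Šmulian theorem and separability, $x^{**}$ is not weak\* sequentially continuous. So there is a weak\* null sequence with $\langle x^{**},f_n\rangle\ge1$. Take $\varepsilon=1/2$. Every $y^*\in\operatorname{co}\{y_n^*\}$ satisfies $q(y^*)\ge-\langle x^{**},y^*\rangle\ge1/2$.

(c) The set $K_1$ is not compact, for otherwise (2) would hold with $f^*=g$. Hence there is $\theta\in(0,1)$ such that $K_1$ contains points at distance greater than $\theta$ from any given finite-dimensional subspace. Choose inductively $x_n\in K_1$ and $f_n\in X^*$ with $f_n(x_n)=1$ and $\|f_n\|\le1/\theta$, such that $f_n$ vanishes on $x_1,\dots,x_{n-1}$ and on the first $n$ terms of a dense sequence. Then $f_n\to0$ weak\*.

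Put $s=\theta/4$ and $\varepsilon=s^k/4$. For $n_1<\dots<n_k$, the point $x=\sum_{j=1}^ks^jx_{n_j}$ lies in $K_1$, and
$$f_{n_j}(x)\ge s^j\Bigl(1-\frac{s}{\theta(1-s)}\Bigr)\ge2\varepsilon .$$
Thus $q\ge\varepsilon$ on $\operatorname{co}\{y_{n_1}^*,\dots,y_{n_k}^*\}$. ∎

For example, Theorem 3.1 applies to the positive cone of $L^2(0,1)$ with $F=I$, but no fixed number of terms suffices there.

**Remark 3.2.** Without (B) and (W) there is still a criterion with weak\* closures, in the style of [6]. Call a nonempty convex set $E\subseteq Y^*$ *adherent* to $(F,K)$ if $0$ lies in the weak\* closure of
$$\{(x^*-k^*,v^*-y^*):x^*\in F^*(v^*),\ k^*\in K^*,\ y^*\in E\}.$$
By weak\* separation and the bipolar theorem, $E$ fails to be adherent exactly when $\sup_{y^*\in E}\langle y^*,y\rangle<0$ for some $y\in F(K)$. For $E=\{y^*:\langle y^*,b\rangle=-1\}$ with $b\neq0$, such a $y$ must be a positive multiple of $b$. Hence (1) holds if and only if every set adherent to $(T,S)$ is adherent to $(F,K)$.

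## 4. APPLICATIONS

### 4.1. Semialgebraic systems

For semialgebraic data, such as semidefinite systems, the sequences can be replaced by two constants. These play the role of $\delta$ in Phat's modified theorem.

We use two standard facts [1, Chapter 2]. A nowhere dense semialgebraic subset of a nonempty semialgebraic set has smaller dimension. A nondecreasing semialgebraic function $[1,\infty)\to\mathbb R$ is bounded above by $ct^N$ for some $c,N>0$.

**Theorem 4.1.** *Let $X,Y,Z$ be Euclidean spaces, and let $K$, $S$, $\operatorname{gr}F$ and $\operatorname{gr}T$ be semialgebraic. Put $k=\dim F(K)+1$. Then (1) holds if and only if there are $\delta,N>0$ with the following property: whenever*
$$\delta\Bigl(1+\sum_{j<i}\|y_j^*\|\Bigr)^Np(y_i^*)\le1\qquad(i=1,\dots,k),\tag{14}$$
*some $y^*\in\operatorname{co}\{y_1^*,\dots,y_k^*\}$ satisfies $q(y^*)\le1$.*

**Proof.** If (1) fails, the proof of Theorem 3.1 gives, after rescaling, a sequence with $p(y_n^*)\to0$ and $q\ge2$ on its convex hull. For any $\delta$ and $N$, terms satisfying (14) can be selected one after another. So the property fails.

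Suppose that (1) holds. The function
$$\gamma(y)=\min\{\max(\|z\|,\|y\|):z\in S,\ y\in T(z)\}$$
is finite, lower semicontinuous and semialgebraic on $M$. Put $\Sigma_0=M$. Let $\Sigma_{i+1}$ consist of the points of $\Sigma_i$ at which $\gamma|_{\Sigma_i}$ is not locally bounded. These sets are compact and semialgebraic. By Baire's theorem $\Sigma_{i+1}$ is nowhere dense in $\Sigma_i$, so $\Sigma_k=\emptyset$.

By compactness, $\gamma$ is bounded on $\{y\in\Sigma_i:\operatorname{dist}(y,\Sigma_{i+1})\ge1/t\}$, where $\operatorname{dist}(y,\emptyset)=\infty$. Its supremum there, taken as $0$ for an empty set, is nondecreasing and semialgebraic in $t$. It is therefore at most $ct^N$ for all $t\ge1$ and $i<k$, with suitable $c$ and $N$.

Take $\delta>ck^{N+1}$, assume (14), and put
$$E_i=\{y\in Y:\langle y_j^*,y\rangle\le-i/k\ \text{ for }1\le j\le i\},\qquad E_0=Y.$$
We show by induction that $E_i\cap\Sigma_{k-i}=\emptyset$. This is clear for $i=0$. Suppose that it holds for $i-1$ and that $y\in E_i\cap\Sigma_{k-i}$. Put $t=k(1+\sum_{j<i}\|y_j^*\|)$. The ball of radius $1/t$ about $y$ lies in $E_{i-1}$, so it misses $\Sigma_{k-i+1}$. Hence $\gamma(y)\le ct^N$, and (4) and (14) give
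$$1/k\le-\langle y_i^*,y\rangle\le\gamma(y)p(y_i^*)\le ck^N/\delta<1/k,$$
a contradiction. Thus $E_k\cap M=\emptyset$, and (M) and (6) finish the proof. ∎

### 4.2. Constrained controllability from a cone of initial states

Consider the system
$$x(j+1)=A(j)x(j)+B(j)u(j),\qquad u(j)\in\Omega,$$
where $X,U$ are reflexive spaces and $A(j):X\to X$, $B(j):U\to X$ are bounded operators. Let $\Omega\subseteq U$ and $K,Q\subseteq X$ be closed cones. Put $P_j=A(N-1)\cdots A(j)$ for $j<N$, and $P_N=I$.

Theorems 4.2 and 4.3 of [12] treat $K=X$ under a closedness assumption on the image of the admissible controls. In reflexive spaces we can now remove that assumption and allow any closed cone of initial states.

**Theorem 4.2.** *Every $x(0)\in K$ can be steered into $Q$ in $N$ steps if and only if each sequence $(x_n^*)$ in $X^*$ with*
$$\operatorname{dist}(-x_n^*,Q^*)+\sum_{j=0}^{N-1}\operatorname{dist}\bigl(B(j)^*P_{j+1}^*x_n^*,\Omega^*\bigr)\to0$$
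*has convex combinations $x^*$ for which $\operatorname{dist}(-P_0^*x^*,K^*)$ is arbitrarily small. If $P_0K$ has finite dimension modulo its lineality space, combinations of $\nu(P_0K)+1$ terms suffice.*

**Proof.** We have $x(N)=P_0x(0)+\sum_jP_{j+1}B(j)u(j)$. So the controllability property is (1) with
$$F=-P_0,\qquad S=\Omega^N\times Q,\qquad T(u,w)=\sum_jP_{j+1}B(j)u(j)-w.$$
Apply Theorems 3.1 and 3.2 together with (5). ∎

## 5. CONCLUSIONS

Under (B) and (W), and so in all reflexive spaces, the inclusion $F(K)\subseteq T(S)$ has an exact dual description by convex combinations of approximate multipliers. When $F(K)$ is finite-dimensional modulo its lineality space, the optimal number of terms is $\nu(F(K))+1$. For $F=I$ and a pointed closed cone in a separable space, a fixed number of terms can suffice only under the compactness condition (2). We have not determined the number of terms for the remaining infinite-dimensional cones, and we do not claim that the number $k$ in Theorem 4.1 is optimal.

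## APPENDIX

We compute the facial indices used in Corollary 3.1.

*Polyhedral cones.* Their faces, and differences of their faces, are polyhedral. Hence $\nu=0$.

*Lorentz cones of dimension at least three.* The chain $G\supseteq\{0\}$ satisfies (7). Proper faces have dimension at most one, so no chain (7) has a second step. Hence $\nu=1$.

*Positive semidefinite $n\times n$ matrices.* A face consists of the positive semidefinite matrices with range in a given subspace. The dimension of that subspace decreases at each step of (7), and it is at least two before the last step. So $\nu\le n-1$.

Let $\Psi_r$ be the face associated with $\operatorname{sp}\{e_1,\dots,e_r\}$. For $r\ge2$,
$$e_1e_r^{\top}+e_re_1^{\top}=\lim_{t\to0}\bigl[(t^{-1}e_1+te_r)(t^{-1}e_1+te_r)^{\top}-t^{-2}e_1e_1^{\top}\bigr].$$
The limit is not in $\Psi_r-\Psi_{r-1}$, because a matrix in that cone with zero $(r,r)$ entry has zero $r$th row. So this cone is not closed, and $\Psi_n\supseteq\dots\supseteq\Psi_1$ gives $\nu=n-1$.

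*Equality in (8).* Let $G$ be the cone of polynomials in $s$ of degree at most $2m$ that are nonnegative on $\mathbb R$. It is closed and pointed, and has dimension $2m+1$. For $0\le i\le m$, its members divisible by $s^{2i}$ form a face $\Phi_i$. For $i\ge1$,
$$s^{2i-1}=\lim_{t\to0}\Bigl[s^{2i-2}\Bigl(t+\frac{s}{2t}\Bigr)^2-\frac{s^{2i}}{4t^2}\Bigr].$$
The limit is not in $\Phi_{i-1}-\Phi_i$, because $s^{2i-1}+O(s^{2i})$ changes sign at $0$. Hence $\nu(G)=m$.

The image of $G$ modulo $\operatorname{sp}\Phi_m=\mathbb Rs^{2m}$ is a pointed cone of dimension $2m$, and it is a linear image of a closed cone. The images of the $\Phi_i$ are faces of it, and their successive differences are still not closed. Its index is therefore also $m$.

## REFERENCES

1. J. BOCHNAK, M. COSTE and M.-F. ROY, *Real Algebraic Geometry*, Springer, 1998.
2. E. CASINI, E. MIGLIERINA, I. A. POLYRAKIS and F. XANTHOS, Reflexive cones, *Positivity* 17 (2013), 911–933.
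3. B. D. CRAVEN and J. J. KOLIHA, Generalizations of Farkas' theorem, *SIAM J. Math. Anal.* 8 (1977), 983–997.
4. S. DOLECKI and D. L. RUSSELL, A general theory of observation and control, *SIAM J. Control Optim.* 15 (1977), 185–220.
5. R. G. DOUGLAS, On majorization, factorization, and range inclusion of operators on Hilbert space, *Proc. Amer. Math. Soc.* 17 (1966), 413–415.
6. K. FAN, Asymptotic cones and duality of linear relations, *J. Approx. Theory* 2 (1969), 152–159.
7. D. GALE, V. KLEE and R. T. ROCKAFELLAR, Convex functions on convex polytopes, *Proc. Amer. Math. Soc.* 19 (1968), 867–873.
8. O. HERNÁNDEZ-LERMA and J. B. LASSERRE, Cone-constrained linear equations in Banach spaces, *J. Convex Anal.* 4 (1997), 149–164.
9. J. B. LASSERRE, A Farkas lemma without a standard closure condition, *SIAM J. Control Optim.* 35 (1997), 265–272.
10. M. LIU and G. PATAKI, Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming, *Math. Program.* 167 (2018), 435–480.
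11. B. F. LOURENÇO, M. MURAMATSU and T. TSUCHIYA, Facial reduction and partial polyhedrality, *SIAM J. Optim.* 28 (2018), 2304–2326.
12. V. N. PHAT, New generalizations of Farkas' theorem and their applications in optimal control, ICTP preprint, Trieste, 1996.
13. C. POUCHOL, E. TRÉLAT and C. ZHANG, Generalisation of Farkas' lemma beyond closedness: a constructive approach via Fenchel–Rockafellar duality, arXiv:2603.11859, 2026.
14. W. SZLENK, The non-existence of a separable reflexive Banach space universal for all separable reflexive Banach spaces, *Studia Math.* 30 (1968), 53–61.
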